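\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=630pt,textwidth=468pt,centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KRZ}{\mathcal{M}_{\mathrm{KRZ}}}
\newcommand{\GKM}{\mathcal{M}_{\mathrm{GKM}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The sharp number of Gaussian measurements for robust analysis
$\ell_1$-recovery with incoherent operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
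We bound from above and below the number of Gaussian measurements that analysis $\ell_1$-minimization needs in order to recover a cosparse signal in $\RR^d$. Both bounds have the same main term, the value of an explicit deterministic convex program, and the error is controlled by a coherence parameter of the analysis operator. For every operator, our sufficient condition is at least as good as those of Kabanava, Rauhut and Zhang and of Genzel, Kutyniok and M\"arz. For all but an exponentially small fraction of the frames with a given redundancy greater than one and a given well-conditioned frame operator, the program locates the phase transition up to $O(d^{1-c})$, for all signals simultaneously. For random signals in Gaussian or random tight frames we also obtain the threshold from one scalar equation. It can be smaller than the two earlier bounds by an arbitrarily large factor.
\end{abstract}

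\section{Introduction}

In the analysis model of compressive sensing a signal is regarded as simple if a fixed linear transform of it has many zeros \cite{NDEG}. The standard decoder minimizes the $\ell_1$-norm of the transform. With Gaussian measurements it has a phase transition at the statistical dimension of a tangent cone \cite{CRPW,ALMT}. For an orthonormal basis this quantity is given by a one-dimensional formula. For a redundant transform it is the mean value of a random quadratic program in which all coordinates interact.

Kabanava, Rauhut and Zhang \cite{KRZ} found an upper bound that holds for every operator and stays below the ambient dimension. Genzel, Kutyniok and M\"arz \cite{GKM} obtained a bound in terms of the Gram matrix, which is much more accurate in many examples, and left open how far it is from the truth. Further upper bounds use frame bounds or condition numbers \cite{KR,ALW}. The paper \cite{DHAL} compares the statistical dimension with the mean squared distance to a scaled subdifferential, which is again the mean value of a random program. For total variation there are specialized results \cite{CX,GMS}. The present article supplies a deterministic formula with a two-sided error estimate, and shows that the error is of lower order for most frames.

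Our method is a rigorous form of the cavity method for a fixed matrix. The underlying picture is the adaptive TAP approach of Opper and Winther \cite{OW}, and we remove one row at a time as in \cite{EBBLY}. Approximate normality comes from the idea behind Chatterjee's second order Poincar\'e inequality \cite{Ch}, which we implement by a martingale embedding in the manner of \cite{EMZ}. Exact asymptotics for nearly deterministic matrices appear in \cite{DSL,CZJDL}. Those works concern the sensing matrix and randomize signs or supports. Here both the analysis operator and the signal are fixed.

The setting is as follows. We observe $y=Mx+w$, where $x\in\RR^d$, $\norm{w}_2\le\eta$, and $M\in\RR^{m\times d}$ has independent standard normal entries. Given $\Omega\in\RR^{p\times d}$ with nonzero rows $\omega_i$, we solve
\begin{equation}\label{eq:P}
\min_{z\in\RR^d}\norm{\Omega z}_1\quad\text{subject to}\quad\norm{Mz-y}_2\le\eta .
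\end{equation}
Let $\Lambda=\{i:\ip{\omega_i,x}=0\}$ be the cosupport, $\ell=\#\Lambda$ and $s=p-\ell$. To exclude trivial cases we assume $\Omega x\ne0$ and $\ell\ge1$. We write $A=\Omega_\Lambda$ for the matrix formed by the rows in $\Lambda$, and $v=\Omega^T\sgn(\Omega x)$. Throughout, $g$ is a standard normal vector and $Z$ a standard normal variable.

\subsection{Main Results}

Up to terms of lower order, the numbers of measurements required in \cite[Theorem 3]{KRZ} and \cite[Theorem 2.5]{GKM} are
\[
\KRZ=d-\frac{(\E\norm{Ag}_1)^2}{\max_{\norm{z}_2\le1}\norm{\Omega z}_1^2},
\qquad
\GKM=d-\frac{\bar L^2}{L}\,\Phi\Big(\frac{\norm{v}_2^2}{L}\Big),
\]
where
\[
\bar L=\sum_{i\in\Lambda}\norm{\omega_i}_2,\qquad
L=\sum_{i,j\in\Lambda}\frac{\ip{\omega_i,\omega_j}^2}{\norm{\omega_i}_2\norm{\omega_j}_2},\qquad
\Phi(r)=1-\inf_{t\ge0}\big(rt^2+\E(|Z|-t)_+^2\big).
\]

To define our quantity, decompose a square integrable function as $\varphi(Z)=\mu+bZ+\varphi^\perp(Z)$ with $\mu=\E\varphi(Z)$ and $b=\E Z\varphi(Z)$. We call $H(\varphi)=(\mu,b,\norm{\varphi^\perp(Z)}_{L^2})$ the \emph{profile} of $\varphi$, and set
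\[
\mathcal P_t=\{H(\varphi)+(0,0,c):\ |\varphi|\le t,\ c\ge0\}\subset\RR^3 .
\]
Let
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi=\inf\ &\norm{tv+A^T\mu}_2^2+\norm{I-A^TK}_F^2+\norm{A^TQ}_F^2\\
\text{subject to }\ &\Big(\mu_i,\ \big(\textstyle\sum_{k}K_{ik}^2+\sum_{j\ne i}Q_{ij}^2\big)^{1/2},\ Q_{ii}\Big)\in\mathcal P_t\quad(i\in\Lambda),
\end{aligned}
\end{equation}
with variables $t\ge0$, $\mu\in\RR^\ell$, $K\in\RR^{\ell\times d}$ and $Q\in\RR^{\ell\times\ell}$. The set $\{(t,\mu,b,c):(\mu,b,c)\in\mathcal P_t\}$ is a fixed convex cone in $\RR^4$, symmetric in $b$. Hence \eqref{eq:Psi} is a convex program.

Its objective equals $\E\norm{g-tv-A^Ta}_2^2$ for $a=\mu+Kg+Q\zeta$, where $\zeta\in\RR^\ell$ is standard normal and independent of $g$. One should think of $a$ as a Gaussian model for a dual certificate with entries in $[-t,t]$. The variable $\zeta_i$ represents the distortion caused by clipping the $i$-th entry, and the off-diagonal part of $Q$ allows the other entries to compensate for it.

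Scaling $\Omega$ changes neither \eqref{eq:P} nor $\Psi$, so we assume from now on that $\norm{A}\le1$. For weights $\lambda\in[0,\infty)^\Lambda$ put $R_\lambda=(I+A^T\diag(\lambda)A)^{-1}$. Our coherence parameter is
\begin{equation}\label{eq:coh}
\gamma_\kappa=\sup_{\lambda,\lambda'\in[0,\kappa]^\Lambda}
\Big(\frac1\ell\sum_{i\in\Lambda}\ \max_{j\in\Lambda\setminus\{i\}}\ip{R_\lambda\omega_i,R_{\lambda'}\omega_j}^2\Big)^{1/2}\in[0,1].
\end{equation}
It measures the mean coherence of the regularized dual systems $(R_\lambda\omega_i)_{i\in\Lambda}$.

Theorem~\ref{th:main} states, for every $\Omega$ and $x$, that
\begin{equation}\label{eq:rough}
m>\Psi
\end{equation}
is necessary and sufficient for recovery, up to an error controlled by $\gamma_\kappa$. Its sufficient condition also contains a second bound $\Psi^*$, which needs no incoherence and satisfies $\Psi\le\Psi^*\le\min\{\KRZ,\GKM\}$. In particular it implies \cite[Theorem 3]{KRZ}. Theorem~\ref{th:generic} shows that for most frames the error in \eqref{eq:rough} is $O(d^{1-c})$ for \emph{every} cosparse signal, including signals chosen with knowledge of the frame.

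For a random signal with prescribed cosupport, Theorem~\ref{th:scalar} identifies the threshold as the solution $m$ of
\begin{equation}\label{eq:scalarrough}
d-m=\ell\,\Phi\Big(\frac s\ell\Big(1+\frac{2q}{\pi m}\Big)\Big),
\end{equation}
with $q=s$ for a Gaussian frame and $q=p-d$ for a random tight frame. This allows a direct comparison. For Gaussian frames $\bar L^2/L=(1+o(1))\ell d/(d+\ell)$ with $\ell<d$, so $\GKM\ge(1/2-o(1))d$. Also $\KRZ\ge d-2\ell/\pi>0.36\,d$. On the other hand, the solution of \eqref{eq:scalarrough} satisfies $m/d\to0$ as $s/d\to0$. For tight frames the gain is smaller. At $p=1.2d$ and $\ell=0.95d$, the tight frame formula of \cite{KRZ} gives about $0.60d$, the bound $\GKM$ about $0.50d$, and the threshold is about $0.47d$.

\subsection{Notation}

For matrices, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_F$ the Frobenius norm. For a random vector, $\norm{X}_{L^2}=(\E\norm{X}_2^2)^{1/2}$. The Jacobian of $F$ is $DF$. We set $\sgn0=0$, and a maximum over the empty set is $0$. The letters $C,c$ in estimates denote positive absolute constants that may change from line to line. Unless stated otherwise, $i$ and $j$ range over $\Lambda$.

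\section{Recovery from Gaussian measurements}

\subsection{Conditions for success and failure}

The subdifferential of $\norm{\Omega\,\cdot}_1$ at $x$ is $\mathcal D=v+A^T[-1,1]^\ell$. All its elements have inner product $\norm{\Omega x}_1$ with $x$, so
\begin{equation}\label{eq:nu}
\nu:=\dist(0,\mathcal D)\ge\norm{\Omega x}_1/\norm{x}_2>0 .
\end{equation}
The tangent cone $\mathcal T=\{h:\ip{v,h}+\norm{Ah}_1\le0\}$ is the polar of $\cone\mathcal D$. For $\eta=0$, the signal is the unique minimizer of \eqref{eq:P} exactly when $\mathcal T\cap\ker M=\{0\}$. The statistical dimension of a closed convex cone $\mathcal C$ is $\delta(\mathcal C)=\E\dist(g,\mathcal C^\circ)^2$, and we put $\delta=\delta(\mathcal T)$.

We use two known facts. The first combines Gordon's theorem \cite{Go} with the tangent cone condition, both recalled in \cite[Theorems 1 and 2]{KRZ}, and with the bound $\sqrt\delta$ on the Gaussian width of the unit vectors in $\mathcal T$ \cite{CRPW}. The second is a case of \cite[Theorem I]{ALMT}.

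\begin{theorem}\label{th:known}
Let $0<\eps<1$ and $\tau>0$.

{\rm(a)} If $m^2/(m+1)\ge(\sqrt\delta+\sqrt{2\ln(1/\eps)}+\tau)^2$, then with probability at least $1-\eps$ every minimizer $\hat x$ of \eqref{eq:P} satisfies $\norm{x-\hat x}_2\le2\eta/\tau$.

{\rm(b)} Let $\mathcal C\subset\RR^n$ be a closed convex cone and $F$ a uniformly distributed subspace of dimension $k$. The probability that $\mathcal C\cap F\neq\{0\}$ is at most $\eps$ if $\delta(\mathcal C)+k\le n-4\sqrt{n\ln(4/\eps)}$, and at least $1-\eps$ if $\delta(\mathcal C)+k\ge n+4\sqrt{n\ln(4/\eps)}$.
\end{theorem}

\subsection{Gaussian tools}

For $\rho\in[0,1]$ let $g'=\rho g+\sqrt{1-\rho^2}\,\tilde g$, where $\tilde g$ is an independent copy of $g$. For a smooth Lipschitz map $F$ and a smooth Lipschitz function $Y$, the classical covariance identity reads
\begin{equation}\label{eq:cov}
\Cov(F(g),Y(g))=\int_0^1\E\big[DF(g')\nabla Y(g)\big]\,d\rho .
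\end{equation}
It gives $\norm{\Cov(F,Y)}_2\le\operatorname{Lip}(Y)\E\norm{DF}$. We also use the Poincar\'e inequality $\Var Y\le\E\norm{\nabla Y}_2^2$ and the integration by parts formula $\E[gY]=\E\nabla Y$.

The first lemma says that a function with a slowly varying gradient is nearly normal.

\begin{lemma}\label{lem:clt}
Let $h:\RR^d\to\RR$ and $r:\RR^d\to\RR^d$ be smooth and Lipschitz, with $\norm{r}_2\le1$. There are $\sigma\in[0,1]$ and a coupling of $g$ with a standard normal $Z$ such that
\[
\norm{h(g)-\E h(g)-\sigma Z}_{L^2}\le\norm{\nabla h(g)-r(g)}_{L^2}+\big(\E\norm{Dr(g)}^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $g=B_1$ for a Brownian motion $B$, and let $\E_t$ denote conditional expectation given the path up to time $t$. The Clark--Ocone formula gives $h(g)-\E h(g)=\int_0^1\ip{\E_t\nabla h(g),dB_t}$. Write $\E_tr(g)=N_te_t$ with $N_t\ge0$ and an adapted unit vector $e_t$, and put $\sigma_t=\E N_t\le1$. As a function of $B_t$, the variable $N_t$ has a gradient of norm at most $\E_t\norm{Dr(g)}$. So $\Var N_t\le\E\norm{Dr(g)}^2$.

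By L\'evy's characterization, $\int_0^1\sigma_t\ip{e_t,dB_t}=\sigma Z$ with $Z$ standard normal and $\sigma^2=\int_0^1\sigma_t^2dt$. The claim follows from the It\^o isometry, since
$\E_t\nabla h-\sigma_te_t=\E_t(\nabla h-r)+(N_t-\sigma_t)e_t$.
\end{proof}

The second lemma lets us fix the scaling of the subdifferential. Estimates of this type appear in \cite{ALMT,FM,DHAL}. We prove the version we need.

\begin{lemma}\label{lem:tuning}
Let $\mathcal D$ be any nonempty compact convex set with $0\notin\mathcal D$. Put $J(t)=\E\dist(g,t\mathcal D)^2$ and $\delta=\E\dist(g,\cone\mathcal D)^2$. Then
\[
\inf_{t\ge0}\sqrt{J(t)}-17\le\sqrt\delta\le\inf_{t\ge0}\sqrt{J(t)} .
\]
\end{lemma}

\begin{proof}
The upper bound is clear. The variable $X_t=\dist(g,t\mathcal D)$ is convex in $t$ and $1$-Lipschitz in $g$, so $\Var X_t\le1$. Let $\E X_t$ attain its minimum $e_0$ at $t_0$. Let $[t_-,t_+]=\{t\ge0:\E X_t\le e_0+6\}$, with midpoint $t_1$. By Chebyshev's inequality, with probability at least $5/9$ we have $|X_t-\E X_t|<3$ for $t\in\{t_-,t_+,t_0,t_1\}$.

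On this event $X_{t_+}>X_{t_0}$, and $X_{t_-}>X_{t_0}$ unless $t_-=0$. So $X_t$ attains its minimum in $[t_-,t_+]$. For $t$ in this interval, convexity gives
\[
X_t\ge2X_{t_1}-\max\{X_{t_-},X_{t_+}\}\ge e_0-15 .
\]
The variable $\inf_tX_t$ also has variance at most $1$, so its mean is within $1$ of its median. Therefore $\sqrt\delta\ge e_0-16\ge\sqrt{J(t_0)}-17$.
\end{proof}

\subsection{Estimates for the statistical dimension}

We first record what can be obtained without incoherence. The test vectors here are those of \cite{KRZ,GKM}, and the only change is that their second moments are evaluated exactly. Let $\rho_{ij}=\ip{\omega_i,\omega_j}/(\norm{\omega_i}_2\norm{\omega_j}_2)$ and
\[
\Psi^*=d-\sup_\varphi\frac{\varphi_1^2\,\bar L^2}{N_\varphi},\qquad
N_\varphi=\norm{v}_2^2+\sum_{i,j}\ip{\omega_i,\omega_j}\sum_{k\text{ odd}}\varphi_k^2\rho_{ij}^k .
\]
The supremum is over odd nondecreasing $\varphi:\RR\to[-1,1]$, and $\varphi_k$ is the $k$-th coefficient of $\varphi$ in the orthonormal Hermite basis.

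\begin{lemma}\label{lem:star}
We have $\max\{\delta,\Psi\}\le\Psi^*\le\min\{\KRZ,\GKM\}$.
\end{lemma}

\begin{proof}
The vector $W=v+\sum_i\varphi(\ip{\omega_i,g}/\norm{\omega_i}_2)\,\omega_i$ lies in $\mathcal D$. We have $\E\ip{g,W}=\varphi_1\bar L$, and $\E\norm{W}_2^2=N_\varphi$ by Mehler's formula. Hence
\begin{equation}\label{eq:test}
\delta\le\E\norm{g-tW}_2^2=d-2t\varphi_1\bar L+t^2N_\varphi ,
\end{equation}
and optimizing over $t$ and $\varphi$ gives $\delta\le\Psi^*$.

For odd $k$ we have $0\le\ip{\omega_i,\omega_j}\rho_{ij}^k\le\ip{\omega_i,\omega_j}\rho_{ij}$. In \eqref{eq:Psi} take $\mu=0$, let $K$ have rows $t\varphi_1\omega_i/\norm{\omega_i}_2$, and let $Q=t\norm{\varphi^\perp(Z)}_{L^2}I$. This point is feasible. Its value is the right side of \eqref{eq:test} without the nonnegative terms with $i\ne j$ and $k\ge3$. So $\Psi\le\Psi^*$.

For $\varphi=\sgn$ we have $\varphi_1\bar L=\E\norm{Ag}_1$, and $\norm{W}_2\le\max_{\norm{z}_2\le1}\norm{\Omega z}_1$. So $\Psi^*\le\KRZ$. Finally, $N_\varphi\le L(r+\E\varphi(Z)^2)$ with $r=\norm{v}_2^2/L$. If $\varphi(z)$ is $z/t$ clipped to $[-1,1]$, then
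\[
\frac{\varphi_1^2}{r+\E\varphi(Z)^2}\ge2t\varphi_1-t^2\big(r+\E\varphi(Z)^2\big)=1-rt^2-\E(|Z|-t)_+^2 .
\]
The supremum over $t$ gives $\Psi^*\le\GKM$.
\end{proof}

We come to the central estimate. Let $\Psi(t)$ be the value of \eqref{eq:Psi} with $t$ fixed, let $J(t)=\E\dist(g,t\mathcal D)^2$, and put $T=\max\{1,\sqrt d/\nu\}$.

\begin{lemma}\label{lem:main}
There is an absolute constant $C_0$ such that for $0\le t\le T$ and $\kappa\ge2T$,
\[
\big|\sqrt{J(t)}-\sqrt{\Psi(t)}\big|\le\sqrt\ell\,\Big(\frac{3T}{\sqrt\kappa}+\kappa^{C_0}\gamma_\kappa^{1/4}\Big).
\]
\end{lemma}

\begin{proof}
We build a Gaussian model of a smoothed projection onto $t\mathcal D$, and show that it is nearly feasible and nearly optimal in \eqref{eq:Psi}.

Write $\gamma=\gamma_\kappa$. Since $\kappa\ge2$, factors $\kappa^C$ absorb numerical constants. For families of numbers or vectors indexed by $\Lambda$, possibly random, we write
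\[
X_i\approx Y_i\ \text{ if }\ \sum_i\norm{X_i-Y_i}_{L^2}^2\le\kappa^C\ell\gamma^2,
\qquad
X_i\sim Y_i\ \text{ if }\ \sum_i\norm{X_i-Y_i}_{L^2}^2\le\kappa^C\ell\gamma .
\]
The first relation implies the second, and both survive multiplication by factors bounded by $\kappa^C$. For numbers, $X_i^2\approx0$ implies $X_i\sim0$ by the Cauchy--Schwarz inequality.

\medskip\noindent\emph{Step 1: Smoothing.}
Put $\theta=T/\kappa$ and $f(z)=t\sqrt{z^2+\theta^2}$. Then
\[
|f'|\le t\le\kappa,\quad 0\le f''\le\kappa,\quad |f'''|\le\kappa^2,\quad
0\le f(z)-t|z|\le t\theta,\quad zf'(z)\ge t|z|-t\theta .
\]
The minimizer $u_0$ of $\frac12\norm{u-g+tv}_2^2+t\norm{Au}_1$ is $g$ minus its projection onto $t\mathcal D$. Let $u=u(g)$ be the minimizer when $t\norm{Au}_1$ is replaced by $\sum_if(\ip{\omega_i,u})$. Adding the strong convexity inequalities of the two problems gives $\norm{u-u_0}_2^2\le\ell t\theta$. Hence
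\begin{equation}\label{eq:smooth}
\big|\norm{u}_{L^2}-\sqrt{J(t)}\big|\le\sqrt{\ell t\theta}\le T\sqrt{\ell/\kappa}.
\end{equation}
Set $z_i=\ip{\omega_i,u}$, $\alpha_i=f'(z_i)$ and $\lambda_i=f''(z_i)$, and let $\bar z_i=\E z_i$ and $\bar\alpha_i=\E\alpha_i$. The optimality condition is
\begin{equation}\label{eq:opt}
u=g-tv-A^T\alpha .
\end{equation}
So $u$ is smooth, with $Du=R:=R_{\lambda(g)}$. Since $\norm{R}\le1$, the map $g\mapsto\lambda(g)\in\RR^\ell$ is $\kappa^2$-Lipschitz.

\medskip\noindent\emph{Step 2: Freezing one weight.}
For $c\in[0,\kappa]$, let $R_i^c$ be the matrix $R$ with $\lambda_i(g)$ replaced by the constant $c$. Put $\chi_i^0=\ip{\omega_i,R_i^0\omega_i}\in[0,1]$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
R\omega_i=\frac{1+c\chi_i^0}{1+\lambda_i\chi_i^0}\,R_i^c\omega_i .
\end{equation}
The mean of $\Delta_i^c=(\lambda_i-c)(1+c\chi_i^0)/(1+\lambda_i\chi_i^0)$ is continuous in $c$, nonnegative at $0$ and nonpositive at $\kappa$. Let $\bar\lambda_i$ be a zero of this mean. Write $R_i$ and $\Delta_i$ for the quantities with $c=\bar\lambda_i$, and put $r_i=R_i\omega_i$ and $\chi_i=\ip{\omega_i,r_i}$. All these functions of $g$ are bounded by $\kappa^C$ and are $\kappa^C$-Lipschitz, and $\norm{r_i}_2\le1$.

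Define the centered residuals
\[
\xi_i=\alpha_i-\bar\alpha_i-\bar\lambda_i(z_i-\bar z_i),\qquad n_i=\norm{\xi_i}_{L^2}.
\]
Then $\nabla\xi_i=(\lambda_i-\bar\lambda_i)R\omega_i$, so $n_i\le\kappa$. By \eqref{eq:SM} and the resolvent identity,
\begin{equation}\label{eq:cavity}
\nabla\xi_i=\Delta_ir_i,\qquad R=R_i-\Delta_ir_ir_i^T,\qquad\E\Delta_i=0 .
\end{equation}

\medskip\noindent\emph{Step 3: Decoupling.}
A prime on $R$, $R_i$, $r_i$ or $\Delta_i$ means evaluation at $g'$. Call a family $F_i(g,g')$ \emph{slow} if $\sum_i\norm{DF_i}^2\le\kappa^C\ell\gamma^2$ at every point of $\RR^{2d}$. We claim that $r_i$ and $R_i'r_i$ are slow.

For a fixed vector $e$, the derivative of $R_ie$ in a unit direction is $-R_i\sum_{j\ne i}\dot\lambda_j\ip{\omega_j,R_ie}\omega_j$, where $\norm{\dot\lambda}_2\le\kappa^2$. Its norm is at most $\kappa^2\max_{j\ne i}|\ip{\omega_j,R_ie}|$. Therefore
\[
\norm{Dr_i}+\norm{D(R_i'r_i)}\le\kappa^C\max_{j\ne i}\big(|\ip{r_i,\omega_j}|+|\ip{r_i,R_i'\omega_j}|\big).
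\]
Use \eqref{eq:SM} and $R_i'\omega_j=R'\omega_j+\Delta_i'\ip{r_i',\omega_j}r_i'$. The right side is then at most
\[
\kappa^C\max_{j\ne i}\big(|\ip{R\omega_i,\omega_j}|+|\ip{R'\omega_i,\omega_j}|+|\ip{R\omega_i,R'\omega_j}|\big).
\]
Since $R_\lambda=I$ for $\lambda=0$, the claim follows from \eqref{eq:coh}. By the product rule, $\chi_i$, $\chi_ir_i$ and $\ip{r_i,r_i'}$ are slow as well.

For fixed $\rho$, the pair $(g,g')$ is the image of $(g,\tilde g)$ under a linear map of norm at most $\sqrt2$. So if $F_i$ is slow and the functions $Y_i(g,g')$ are $\kappa^C$-Lipschitz, the bound following \eqref{eq:cov} yields
\begin{equation}\label{eq:decouple}
\E[Y_iF_i]\approx\E Y_i\,\E F_i\qquad\text{uniformly in }\rho .
\end{equation}
With \eqref{eq:cavity}, this gives
\begin{equation}\label{eq:first}
\E[g\xi_i]=\E[\Delta_ir_i]\approx0,\qquad
(\E R)\omega_i=\E r_i-\E[\Delta_i\chi_ir_i]\approx\E r_i .
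\end{equation}
Next let $Y_i=\Delta_i\Delta_i'\ip{r_i,r_i'}$, so that $\int_0^1\E Y_i\,d\rho=n_i^2$ by \eqref{eq:cov}. From \eqref{eq:cov}, \eqref{eq:cavity} and \eqref{eq:decouple},
\begin{equation}\label{eq:second}
\E[u\xi_i]=\int_0^1\E[\Delta_iR'r_i]\,d\rho
=\int_0^1\big(\E[\Delta_iR_i'r_i]-\E[Y_ir_i']\big)\,d\rho\approx-n_i^2\,\E r_i .
\end{equation}

\medskip\noindent\emph{Step 4: The Gaussian model.}
Put $\bar R=R_{\bar\lambda}$, $\bar\chi_i=\ip{\omega_i,\bar R\omega_i}$ and $N=\diag(n_i)$. Centering \eqref{eq:opt} and inserting the definition of $\xi$ gives the exact identity
\begin{equation}\label{eq:linear}
u-\E u=\bar R(g-A^T\xi).
\end{equation}
Since $\E R=\E[ug^T]$, it follows that $\E R-\bar R=-\bar RA^T\E[\xi g^T]$. This matrix has rank at most $\ell$, and by \eqref{eq:first} its squared Frobenius norm is at most $\kappa^C\ell\gamma^2$. Now \eqref{eq:first}, \eqref{eq:second} and the Poincar\'e inequality for the slow family $\chi_i$ give
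\begin{equation}\label{eq:means}
\E r_i\approx\bar R\omega_i,\qquad\E[u\xi_i]\approx-n_i^2\bar R\omega_i,\qquad\chi_i\approx\bar\chi_i .
\end{equation}

We replace $\xi$ by $N\zeta$ and define
\[
U=\E u+\bar R(g-A^TN\zeta),\qquad
a_i=\bar\alpha_i+\bar\lambda_i(\ip{\omega_i,U}-\bar z_i)+n_i\zeta_i .
\]
Reversing the computation that led to \eqref{eq:linear}, we get
\begin{equation}\label{eq:model}
U=g-tv-A^Ta .
\end{equation}
We have $\Cov U=(\bar R+\bar RA^TN^2A)\bar R$, while \eqref{eq:linear} gives $\Cov u=(\E R-\E[u\xi^T]A)\bar R$. Thus
\[
\Cov u-\Cov U=(\E R-\bar R)\bar R-\big(\E[u\xi^T]+\bar RA^TN^2\big)A\bar R .
\]
This matrix has rank at most $2\ell$, and by \eqref{eq:means} its squared Frobenius norm is at most $\kappa^C\ell\gamma^2$. Its trace and the diagonal of $A(\Cov u-\Cov U)A^T$ therefore satisfy
\begin{equation}\label{eq:match}
\big|\norm{u}_{L^2}^2-\norm{U}_{L^2}^2\big|\le\kappa^C\ell\gamma,\qquad
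\Var z_i\approx\Var\ip{\omega_i,U}.
\end{equation}
Separating the dependence on $\zeta_i$, we write
\begin{equation}\label{eq:split}
\ip{\omega_i,U}=\bar z_i+X_i-\bar\chi_in_i\zeta_i,\qquad
a_i=\bar\alpha_i+\bar\lambda_iX_i+(1-\bar\lambda_i\bar\chi_i)n_i\zeta_i .
\end{equation}
Here $X_i$ is a linear form in $g$ and $(\zeta_j)_{j\ne i}$. Put $\beta_i=\norm{X_i}_{L^2}$. By the Sherman--Morrison formula, $1-\bar\lambda_i\bar\chi_i\ge1/(1+\kappa)$.

\medskip\noindent\emph{Step 5: The law of a single coordinate.}
Let $h_i=z_i+\bar\chi_i\xi_i$. By \eqref{eq:cavity} and \eqref{eq:means},
\[
\nabla h_i=r_i+(\bar\chi_i-\chi_i)\Delta_ir_i\approx r_i .
\]
Lemma~\ref{lem:clt} provides $\sigma_i\in[0,1]$ and standard normal variables $Z_i$ with $h_i\approx\bar z_i+\sigma_iZ_i$. Also, by \eqref{eq:cov} and \eqref{eq:decouple},
\begin{equation}\label{eq:orth}
\Cov(h_i,\xi_i)\approx\int_0^1\E\big[\Delta_i\ip{r_i,r_i'}\big]\,d\rho\approx0 .
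\end{equation}
Since $z_i=h_i-\bar\chi_i\xi_i$, we get $\Var z_i\approx\sigma_i^2+\bar\chi_i^2n_i^2$. Comparing with \eqref{eq:match} and \eqref{eq:split} gives $\beta_i^2\approx\sigma_i^2$. As $(\beta_i-\sigma_i)^2\le|\beta_i^2-\sigma_i^2|$, it follows that $\beta_i\sim\sigma_i$.

The variable $h_i$ is a deterministic function of $z_i$, with derivative $1-\bar\lambda_i\bar\chi_i+\bar\chi_if''\ge1/(1+\kappa)$ on $\RR$. So $z_i$, $\alpha_i$ and $\xi_i$ are $\kappa^C$-Lipschitz functions of $h_i$. Evaluate these three functions at $\bar z_i+\sigma_iZ$, and call the results $\hat z_i(Z)$, $\hat\alpha_i(Z)$ and $\hat\xi_i(Z)$. Then $\hat\xi_i(Z_i)\approx\xi_i$, and
\begin{equation}\label{eq:hat}
\hat z_i=\bar z_i+\sigma_iZ-\bar\chi_i\hat\xi_i,\qquad
\hat\alpha_i=f'(\hat z_i)=\bar\alpha_i+\bar\lambda_i\sigma_iZ+(1-\bar\lambda_i\bar\chi_i)\hat\xi_i .
\end{equation}
It follows that $\E\hat\xi_i\approx0$ and $\norm{\hat\xi_i}_{L^2}\approx n_i$, and from \eqref{eq:orth} that $\sigma_i\E[Z\hat\xi_i]\approx0$. Since $\hat\xi_i$ is $\kappa^C\sigma_i$-Lipschitz, $|\E[Z\hat\xi_i]|\le\kappa^C\sigma_i$. Hence $(\E[Z\hat\xi_i])^2\approx0$, and so $H(\hat\xi_i)\sim(0,0,n_i)$.

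Collect the coefficients in \eqref{eq:split} into the triples
\[
P_i^z=(\bar z_i,\ \beta_i,\ \bar\chi_in_i),\qquad
P_i^\alpha=(\bar\alpha_i,\ \bar\lambda_i\beta_i,\ (1-\bar\lambda_i\bar\chi_i)n_i),
\]
and put $e_i=\norm{H(\hat z_i)-P_i^z}_2+\norm{H(\hat\alpha_i)-P_i^\alpha}_2$. By \eqref{eq:hat} we have shown $e_i\sim0$, that is,
\begin{equation}\label{eq:e}
\norm{e}_2\le\kappa^C\sqrt{\ell\gamma}.
\end{equation}

\medskip\noindent\emph{Step 6: Near feasibility.}
We identify a point $(\mu,K,Q)$ of \eqref{eq:Psi} with the random vector $\mu+Kg+Q\zeta$. Write $H(\hat\alpha_i)=(\mu_i,b_i,c_i)$ and set $\tilde a_i=\mu_i+b_iX_i/\beta_i+c_i\zeta_i$. If $\beta_i=0$, use $g_1$ in place of $X_i/\beta_i$. The vector $\tilde a$ is feasible because $|\hat\alpha_i|\le t$, and $\norm{\tilde a_i-a_i}_{L^2}\le e_i$ by \eqref{eq:split}. So \eqref{eq:model} gives
\begin{equation}\label{eq:upper}
\sqrt{\Psi(t)}\le\norm{U}_{L^2}+\norm{e}_2 .
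\end{equation}

\medskip\noindent\emph{Step 7: Near optimality.}
On $\RR^3$ consider the form $[P,P']=P_1P_1'+P_2P_2'-P_3P_3'$. By the Cauchy--Schwarz inequality, $[H(\varphi),H(\psi)]\le\E[\varphi\psi]$. By \eqref{eq:hat}, equality holds for the pair $\hat\alpha_i,\hat z_i$, whose nonlinear parts are multiples of $\hat\xi_i^\perp$ with opposite signs. Note also that $\norm{H(\varphi)}_2\le t$ when $|\varphi|\le t$. From \eqref{eq:split},
\[
\E[a_i\ip{\omega_i,U}]=[P_i^\alpha,P_i^z]
\ge\E[\hat\alpha_i\hat z_i]-e_i(t+\norm{P_i^z}_2)
\ge t\E|\hat z_i|-t\theta-e_i(t+\norm{P_i^z}_2).
\]
Now let $a^\circ=\mu+Kg+Q\zeta$ be any feasible point, and let $\varphi_i$ with $|\varphi_i|\le t$ witness its $i$-th constraint. Apply the Cauchy--Schwarz inequality to the parts not involving $\zeta_i$, and use $Q_{ii}\ge\norm{\varphi_i^\perp(Z)}_{L^2}$ and $\bar\chi_in_i\ge0$. This gives
\[
\E[a_i^\circ\ip{\omega_i,U}]\le[H(\varphi_i),P_i^z]\le\E[\varphi_i\hat z_i]+te_i\le t\E|\hat z_i|+te_i .
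\]
We have $\sum_i\norm{P_i^z}_2^2=\norm{AU}_{L^2}^2\le\norm{U}_{L^2}^2$. By \eqref{eq:model}, the objective at $a^\circ$ is therefore
\begin{align*}
\norm{U+A^T(a-a^\circ)}_{L^2}^2
&\ge\norm{U}_{L^2}^2+2\sum_i\E[(a_i-a_i^\circ)\ip{\omega_i,U}]\\
&\ge\norm{U}_{L^2}^2-2\norm{e}_2\norm{U}_{L^2}-2\ell t\theta-4t\sqrt\ell\,\norm{e}_2 .
\end{align*}
Taking the infimum over $a^\circ$ and completing the square, we obtain
\begin{equation}\label{eq:lower}
\norm{U}_{L^2}\le\sqrt{\Psi(t)}+2\norm{e}_2+\sqrt{2\ell t\theta}+2\big(t\sqrt\ell\,\norm{e}_2\big)^{1/2}.
\end{equation}
By \eqref{eq:smooth} and \eqref{eq:match}, $\norm{U}_{L^2}$ differs from $\sqrt{J(t)}$ by at most $T\sqrt{\ell/\kappa}+\kappa^C\sqrt{\ell\gamma}$. The lemma now follows from \eqref{eq:e}, \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

\subsection{Number of Gaussian measurements}

The preceding estimates combine into the main theorem.

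\begin{theorem}\label{th:main}
Let $\Omega\in\RR^{p\times d}$ be an analysis operator and let $x$ have cosupport $\Lambda$ of size $\ell\ge1$, with $\Omega x\ne0$. Scale $\Omega$ so that $\norm{\Omega_\Lambda}\le1$. With $T=\max\{1,\sqrt d/\nu\}$ and $\nu$ as in \eqref{eq:nu}, put
\[
\mathcal E=17+\sqrt\ell\,\inf_{\kappa\ge2T}\Big(\frac{3T}{\sqrt\kappa}+\kappa^{C_0}\gamma_\kappa^{1/4}\Big).
\]
Then $|\sqrt\delta-\sqrt\Psi|\le\mathcal E$ and $\Psi\le\Psi^*\le\min\{\KRZ,\GKM\}$. Moreover, the following hold for $0<\eps<1$ and $\tau>0$.

{\rm(a)} If
\[
\frac{m^2}{m+1}\ge\Big(\min\big\{\sqrt\Psi+\mathcal E,\ \sqrt{\Psi^*}\big\}+\sqrt{2\ln(1/\eps)}+\tau\Big)^2,
\]
then with probability at least $1-\eps$ every minimizer $\hat x$ of \eqref{eq:P} satisfies $\norm{x-\hat x}_2\le2\eta/\tau$.

{\rm(b)} If
\[
m\le(\sqrt\Psi-\mathcal E)_+^2-4\sqrt{d\ln(4/\eps)},
\]
then with probability at least $1-\eps$ the signal $x$ is not the unique minimizer of \eqref{eq:P} for $\eta=0$.
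\end{theorem}

\begin{proof}
We have $J(0)=\Psi(0)=d$. The mean of the projection of $g$ onto $t\mathcal D$ lies in $t\mathcal D$, so $J(t)\ge t^2\nu^2$ by Jensen's inequality. Feasibility in \eqref{eq:Psi} forces $|\mu_i|\le t$, so $\Psi(t)\ge t^2\nu^2$ as well. Both infima over $t$ may therefore be restricted to $[0,T]$, and Lemmas~\ref{lem:tuning} and~\ref{lem:main} give $|\sqrt\delta-\sqrt\Psi|\le\mathcal E$. Lemma~\ref{lem:star} gives the comparison of the bounds and $\delta\le\Psi^*$. Parts (a) and (b) follow from Theorem~\ref{th:known}, since $\ker M$ is a uniformly distributed subspace of dimension $d-m$.
\end{proof}

Some coherence term is necessary. Let $\Omega$ consist of two copies of $I/\sqrt2$, and let $x$ have $d/2$ nonzero entries. Then $\inf_tJ(t)=\Psi^*=d-\frac d2\Phi(1)$. The terms dropped in the proof of $\Psi\le\Psi^*$ are of order $d$, so $\Psi\le\delta-cd$ for large $d$.

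\section{Particular choices of the analysis operator}

Every frame with frame operator $\Omega^T\Omega=\Sigma$ has the form $\Omega=V\Sigma^{1/2}$, where $V\in\RR^{p\times d}$ has orthonormal columns. The uniform distribution of $V$ thus defines a natural probability measure on these frames. Tight frames correspond to $\Sigma=I$.

We need two standard facts about a uniformly distributed $V$ with $d<p$. First, if $F$ is $1$-Lipschitz in the Frobenius norm, then
\begin{equation}\label{eq:conc}
\PP(|F(V)-\E F(V)|>r)\le2e^{-cpr^2},
\end{equation}
by concentration on $SO(p)$ \cite[Chapter 5]{Me}. Second, if $p\ge(1+1/B)d$, then with probability at least $1-e^{-p}$,
\begin{equation}\label{eq:kashin}
\norm{Vz}_1\ge c_B\sqrt p\,\norm{z}_2\quad\text{for all }z\in\RR^d,
\end{equation}
where $c_B>0$ depends only on $B$. This is Kashin's theorem in its volume ratio form \cite[Chapter 5]{AGM}.

\begin{theorem}\label{th:generic}
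There is an absolute constant $c>0$ with the following property. Let $B\ge2$ and $(1+1/B)d\le p\le Bd$, and let $\Sigma$ be positive definite with condition number at most $B$. Let $\Omega$ be uniformly distributed among the frames with frame operator $\Sigma$, scaled so that $\norm{\Sigma}=1$. Then with probability at least $1-2e^{-p}$, all cosparse $x\ne0$ satisfy
\[
\mathcal E\le C_B\,d^{1/2-c}\qquad\text{and}\qquad|\delta-\Psi|\le2C_B\,d^{1-c},
\]
where $C_B$ depends only on $B$.
\end{theorem}

\begin{proof}
Fix $\kappa\ge2$. To treat all cosupports at once, let $\lambda,\lambda'$ range over $[0,\kappa]^p$ and put
\[
R_\lambda=(I+\Omega^T\diag(\lambda)\Omega)^{-1},\qquad
G=\Omega R_\lambda R_{\lambda'}\Omega^T,\qquad
\Gamma(\lambda,\lambda')=\Big(\sum_{i=1}^p\ \max_{1\le j\le p,\ j\ne i}G_{ij}^2\Big)^{1/2}.
\]
Weights that vanish outside $\Lambda$ show that $\sqrt\ell\,\gamma_\kappa\le\sup\Gamma$ for every $\Lambda$. By the resolvent identity, with Frobenius norms on matrices, $G$ is $\kappa^C$-Lipschitz in $V$ and $1$-Lipschitz in each of $\lambda$ and $\lambda'$. The same holds for $\Gamma$, which is a seminorm of $G$ dominated by $\norm{G}_F$.

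Fix $\lambda$ and $\lambda'$. Changing the sign of the $i$-th row of $V$ preserves its law and both resolvents, and changes the sign of $G_{ij}$ for $j\ne i$. So these entries have mean zero. By \eqref{eq:conc}, $\E\max_{j\ne i}G_{ij}^2\le\kappa^C(\ln p)/p$, and hence $\E\Gamma\le\kappa^C\sqrt{\ln p}$.

The cube $[0,\kappa]^{2p}$ has a Euclidean $1$-net with at most $\exp(Cp\ln(\kappa p))$ points. Apply \eqref{eq:conc} to $\Gamma$ at each of them and take a union bound. With probability at least $1-e^{-p}$ we get
\[
\sup\Gamma\le\kappa^C\sqrt{\ln p}.
\]

Assume this estimate and \eqref{eq:kashin}. By \eqref{eq:nu}, every $x\neq0$ has $\nu\ge c_B\sqrt{p/B}$, so $T\le T_B$ for a constant $T_B$. If $\kappa\ge2T_B$, then
\[
\mathcal E\le17+3T_B\sqrt{p/\kappa}+\kappa^{C_1}p^{3/8}(\ln p)^{1/8}
\]
with an absolute constant $C_1\ge1$. The choice $\kappa=p^{1/(16C_1)}$ proves the first claim once $p$ is large in terms of $B$. For smaller $p$ it follows from $\gamma_\kappa\le1$ after enlarging $C_B$. The second claim follows from Theorem~\ref{th:main} and $\delta,\Psi\le d$.
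\end{proof}

For a random signal the threshold takes a simpler form. The model below is close to the one used in the experiments of \cite{NDEG}. We compute the threshold directly. By Theorem~\ref{th:generic}, this also evaluates $\Psi/d$ when the limiting redundancy exceeds one. (In the Gaussian case, condition on $\Omega^T\Omega$.)

\begin{theorem}\label{th:scalar}
Let $d\to\infty$ with $p=\ell+s\ge d$, $\ell/d\to\bar\ell\in(0,1)$ and $s/d\to\bar s\in(0,\infty)$. Let $\Omega$ be either a standard Gaussian matrix or a uniformly distributed tight frame. Put $\bar q=\bar s$ in the first case and $\bar q=\bar s+\bar\ell-1$ in the second. Fix $\Lambda$ of size $\ell$, and let $x$ be uniform on the unit sphere of $\ker\Omega_\Lambda$. Then $\delta/d$ converges in probability to the unique zero $\bar m\in(0,1)$ of
\[
\Xi(\bar m)=1-\bar m-\bar\ell\,\Phi\Big(\frac{\bar s}{\bar\ell}\Big(1+\frac{2\bar q}{\pi\bar m}\Big)\Big).
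\]
\end{theorem}

\begin{proof}
On $(0,\infty)$ the function $\Phi$ is continuous and nonincreasing, with values in $(0,1)$. So $\Xi$ is strictly decreasing and has exactly one zero in $(0,1)$. Let $m/d\to\bar m\in(0,1)$. By Theorem~\ref{th:known}(b), it suffices to show that the probability of exact recovery, taken over $\Omega$, $x$ and $M$, tends to $1$ if $\Xi(\bar m)<0$ and to $0$ if $\Xi(\bar m)>0$.

\medskip\noindent\emph{A change of measure.}
Let $(\Omega,x)$ follow the Gaussian model and put $S=(\Omega^T\Omega)^{1/2}$. Then $S$ is independent of $\Omega S^{-1}$, and its law is invariant under orthogonal conjugation. Hence $(\Omega S^{-1},Sx/\norm{Sx}_2)$ follows the tight frame model. We realize that model in this way.

In the Gaussian model we may assume $x=(1,0,\dots,0)^T$, by rotation invariance. Then $\Omega_\Lambda=(0\,|\,A')$, where $A'$ is invariant under rotations from the right and $A'A'^T$ is Wishart with $d$ degrees of freedom. The remaining rows are independent standard normal vectors. So the density of $A'$ with respect to a standard Gaussian $\ell\times(d-1)$ matrix is proportional to $\det(A'A'^T)^{1/2}$.

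Under the standard Gaussian law, this square root is a product of independent chi variables with $k=d-\ell,\dots,d-1$ degrees of freedom. Each has second moment $k$ and mean at least $k/\sqrt{k+1}$. The density therefore has second moment at most $\prod_k(k+1)/k=d/(d-\ell)=O(1)$. By the Cauchy--Schwarz inequality, it suffices to prove both limits when $A'$ is standard Gaussian.

\medskip\noindent\emph{The null space.}
Split $Mh$ into its components parallel and orthogonal to $Mx$. This gives
\[
\ker M=\{h+\ip{g^*,h}\,x/\norm{Mx}_2:\ h\in F\},
\]
where $F$ is a uniformly distributed subspace of $x^\perp$ of dimension $d-m$, the vector $g^*$ is standard normal in $x^\perp$, and $F$, $g^*$, $Mx$ are independent. Put $\vartheta=\norm{\Omega x}_1/\norm{Mx}_2$. Since $Ax=0$ and $\ip{v,x}=\norm{\Omega x}_1$, recovery fails exactly when
\begin{equation}\label{eq:fail}
\ip{v+\vartheta g^*,h}+\norm{Ah}_1\le0\quad\text{for some }h\in F\setminus\{0\}.
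\end{equation}

\medskip\noindent\emph{Gaussian frames.}
Condition on $\Omega x$, $Mx$ and $F$, and put $b^2=s+\vartheta^2$. Then $h\mapsto(\ip{v+\vartheta g^*,h}/b,\,Ah)$ is a standard Gaussian map from $F$ to $\RR^{1+\ell}$. If $d-m>\ell+1$, it has a kernel and recovery fails; for large $d$ this can occur only if $\Xi(\bar m)>0$. Otherwise its range is uniformly distributed, and \eqref{eq:fail} says that the range meets $\mathcal C=\{(k_0,k):bk_0+\norm{k}_1\le0\}$ nontrivially.

Lemma~\ref{lem:tuning} for the set $\{b\}\times[-1,1]^\ell$ gives $\delta(\mathcal C)=\ell-\ell\Phi(b^2/\ell)+O(\sqrt d)$. By the law of large numbers, $b^2/d\to\bar s+2\bar s^2/(\pi\bar m)$. So $(\delta(\mathcal C)+d-m-\ell-1)/d\to\Xi(\bar m)$ in probability, and Theorem~\ref{th:known}(b) applies.

\medskip\noindent\emph{Tight frames.}
Now $\Omega$ is an isometry. The vector $u=\Omega x$ is uniform on the unit sphere of $\RR^{\Lambda^c}$, and given $u$ the subspace $\Omega F$ is uniformly distributed in $u^\perp$. Extend $\Omega g^*$ to a standard normal vector $g^{**}$ in $u^\perp$. Given $u$, it is independent of $\Omega F$. Let $P$ be the orthogonal projection onto $u^\perp$. Condition \eqref{eq:fail} says that $\Omega F$ meets $\mathcal C$ nontrivially, where $\mathcal C$ is the polar in $u^\perp$ of the cone generated by
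\[
P\sgn u+\vartheta g^{**}+[-1,1]^\Lambda .
\]
We have $\vartheta^2\to\bar\vartheta^2:=2\bar s/(\pi\bar m)$ and $\norm{P\sgn u}_2^2/d\to\bar s(1-2/\pi)$. For this set, the function $J(t)/d$ of Lemma~\ref{lem:tuning} therefore converges in probability, for each $t$, to
\[
j(t)=\bar s+\bar st^2\big(1-\tfrac2\pi+\bar\vartheta^2\big)+\bar\ell\,\E\Big(\sqrt{1+t^2\bar\vartheta^2}\,|Z|-t\Big)_+^2 .
\]
The functions are convex and the limit is continuous and coercive, so the minima converge. Thus $\delta(\mathcal C)/d\to\min j$. By Theorem~\ref{th:known}(b), the probability of recovery tends to $1$ if $\min j<\bar q+\bar m$, and to $0$ if $\min j>\bar q+\bar m$.

With $r=t/\sqrt{1+t^2\bar\vartheta^2}\in[0,1/\bar\vartheta)$, a direct computation gives
\[
\frac{j(t)-\bar q-\bar m}{1+t^2\bar\vartheta^2}
=1-\bar m-\bar\ell+\bar sr^2\Big(1+\frac{2\bar q}{\pi\bar m}\Big)+\bar\ell\,\E(|Z|-r)_+^2 .
\]
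The right side is at least $\bar s+(\bar q+\bar m)(r^2\bar\vartheta^2-1)$, so it is positive for $r\ge1/\bar\vartheta$. Its infimum over all $r\ge0$ is $\Xi(\bar m)$. Hence $\min j-\bar q-\bar m$ has the sign of $\Xi(\bar m)$, which completes the proof.
\end{proof}

\section{Conclusions}

The convex program \eqref{eq:Psi} determines the number of Gaussian measurements for analysis $\ell_1$-recovery up to an error controlled by coherence. For most redundant frames with a given well-conditioned frame operator, it is asymptotically exact for every signal.

The result has limits. Difference operators and translation invariant wavelet frames are not incoherent in the sense of \eqref{eq:coh}. For them Theorem~\ref{th:main} yields only $\Psi^*$, a modest refinement of the two earlier general bounds. We have not verified the coherence condition for an explicit family of redundant frames in general position, and we have not optimized the exponent in the error term.

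\end{document}
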